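\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\numberwithin{equation}{section}

\begin{document}

\title{MacWilliams Identities for Complete and Double Quantum Weight
Enumerators by Matrix Transposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 2018, Hu, Yang and Yau proved MacWilliams identities for the double and
complete weight enumerators of an arbitrary binary quantum code. We give a
more elementary proof of both identities. Each enumerator and its dual are
shown to be, up to normalization, the values of one polynomial at a
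$2\times2$ matrix and at its transpose. This follows from a change of
summation variable and the distributive law. The proof needs no expansion in
the Pauli basis, no orthogonality or commutation relations, and no
case-by-case check.
\end{abstract}

\section{Introduction}

Quantum error-correcting codes, which go back to Shor \cite{Shor1995} and
Steane \cite{Steane1996}, protect quantum states against noise. When bit flips
and phase flips occur at different rates, it pays to use asymmetric codes
\cite{Ioffe2007}. The study of such codes calls for enumerators that tell the
different kinds of errors apart.

For classical linear codes, the MacWilliams identities determine the
enumerators of the dual code from those of the code
\cite{MacWilliams1977}. Shor and Laflamme \cite{ShorLa1997} found a quantum
counterpart for the Hamming weight. Rains \cite{Rains1998} rederived it from
his unitary enumerators, for which duality just exchanges two variables; see
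also \cite{Huber2018}. Hu, Yang and Yau \cite{HYY2019} introduced the finer
double and complete weight enumerators and proved MacWilliams identities for
them. They later treated nonbinary codes \cite{HYY2020}.

Several proofs of these finer identities are known. The one in \cite{HYY2019}
writes the enumerators in terms of matrix entries and rests on a one-qubit
identity, to be verified for sixteen choices of indices. Cao and Lackey
\cite{CaoLackey2024} deduced the identities from a general theorem on the
discrete Wigner transform of an error basis. Cheng and Shang
\cite{ChengShang2025} obtained them from projective representations of finite
groups. The shortest earlier proof known to us is the Fourier argument, of
which Lai \cite[Theorem 3 and Corollary 5]{Lai2026} gives a recent account. It
expands the code projection in the Pauli basis by means of trace
orthogonality, applies the commutation rule to each term, and factors the
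resulting symplectic character sum.

The aim of this paper is to prove the two identities of \cite{HYY2019}, for all
binary quantum codes, without the Pauli expansion, the commutation rule or the
one-qubit verification. We attach to the code a single polynomial $T$ in the
entries of a $2\times2$ matrix. For the complete weight enumerators $D$ and
$D^{\bot}$ of a code of dimension $K$ we find
\[
K^2D=T\left(\mat{W+Z&W-Z\\X+Y&X-Y}\right),\qquad
KD^{\bot}=T\left(\mat{W+Z&X+Y\\W-Z&X-Y}\right).
\]
The MacWilliams transform is therefore a transposition. The double weight
enumerators are handled in the same way, with a matrix of rank one.

We draw on three earlier ideas. Working with the matrix entries of the
projection follows \cite{ShorLa1997,HYY2019}. Looking for variables in which
duality is a permutation follows Rains \cite{Rains1998}. Writing a squared
Fourier coefficient as the transform of an autocorrelation is the
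Wiener--Khinchin argument, and our change of variable is a finite form of one
familiar from the theory of ambiguity functions
\cite{Sussman1962,Grochenig2001}. Our contribution is to combine these into
the proof below, which to our knowledge has not appeared before. No result of
the cited works is assumed.

The paper is arranged as follows. Section \ref{sec:codes} fixes the notation
for codes and errors. Section \ref{sec:enu} defines the enumerators, proves the
identities, and compares the proof with earlier ones.

\section{quantum codes and error operators}\label{sec:codes}

The space $(\mathbb{C}^2)^{\otimes n}$ has the orthonormal basis
$|u\rangle=|u_0\rangle\otimes\cdots\otimes|u_{n-1}\rangle$, where
$u\in\F_2^n$. Unless stated otherwise, the letters $a,b,c,u,v$ range over
$\F_2^n$.

\begin{defn}
An $((n,K))$ quantum code is a subspace $Q$ of $(\mathbb{C}^2)^{\otimes n}$ of
dimension $K\geqslant1$. We write $P$ for the orthogonal projection onto $Q$,
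and $p_{u,v}=\langle u|P|v\rangle$ for its entries.
\end{defn}

Label the Pauli matrices by pairs of bits:
\[
\sigma_{00}=I,\qquad
\sigma_{01}=\sigma_z=\mat{1&0\\0&-1},\qquad
\sigma_{10}=\sigma_x=\mat{0&1\\1&0},\qquad
\sigma_{11}=\sigma_y=\mat{0&-\mathrm{i}\\\mathrm{i}&0}.
\]
The set $E$ of error operators consists of the $4^n$ Hermitian matrices
\[
e_{a,b}=\sigma_{a_0b_0}\otimes\cdots\otimes\sigma_{a_{n-1}b_{n-1}}.
\]
Let $E[i,j]$ be the set of those $e_{a,b}$ for which $a$ has Hamming weight $i$
and $b$ has Hamming weight $j$. Let $E[i,j,k]$ be the set of errors in which
$\sigma_x$, $\sigma_y$ and $\sigma_z$ occur $i$, $j$ and $k$ times
respectively.

The error $e=e_{a,b}$ flips the bits marked by $a$ and the phases marked by
$b$. That is, $e|u\rangle=\theta(-1)^{b\cdot u}|u+a\rangle$, where $\theta$ is a
power of $\mathrm{i}$ that does not depend on $u$. As $e=e^{\dagger}$, we have
the two expressions
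\begin{equation}\label{eq:e}
e=\theta\sum_{u}(-1)^{b\cdot u}\,|u+a\rangle\langle u|
 =\bar\theta\sum_{v}(-1)^{b\cdot v}\,|v\rangle\langle v+a| .
\end{equation}
This is all we shall use about the error operators.

\section{weight distributions and enumerators}\label{sec:enu}

Following \cite{HYY2019}, the double and complete weight distributions of $Q$
are
\begin{align*}
C_{i,j}&=\frac1{K^2}\sum_{e\in E[i,j]}\Tr^2(eP),&
C^{\bot}_{i,j}&=\frac1{K}\sum_{e\in E[i,j]}\Tr(ePeP),\\
D_{i,j,k}&=\frac1{K^2}\sum_{e\in E[i,j,k]}\Tr^2(eP),&
D^{\bot}_{i,j,k}&=\frac1{K}\sum_{e\in E[i,j,k]}\Tr(ePeP),
\end{align*}
where $\Tr^2(eP)=(\Tr(eP))^2$. The double and complete weight enumerators are
\begin{align*}
C(X,Y,Z,W)&=\sum_{i,j=0}^nC_{i,j}X^{n-i}Y^iZ^{n-j}W^j,\\
D(X,Y,Z,W)&=\sum_{i+j+k\leqslant n}D_{i,j,k}X^iY^jZ^kW^{n-i-j-k}.
\end{align*}
The polynomials $C^{\bot}$ and $D^{\bot}$ are formed in the same way from
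$C^{\bot}_{i,j}$ and $D^{\bot}_{i,j,k}$.

For a $2\times2$ matrix $M=(m_{\alpha,\beta})_{\alpha,\beta\in\F_2}$ whose
entries are polynomials over $\mathbb{C}$, put
$M[a,b]=\prod_{r=0}^{n-1}m_{a_r,b_r}$. We define
\[
G(a,c)=\sum_{u}p_{u,\,u+a}\;p_{u+a+c,\,u+c},\qquad
T(M)=\sum_{a,c}G(a,c)\,M[a,c],\qquad
H=\mat{1&1\\1&-1}.
\]
The polynomial $T$ governs both kinds of traces.

\begin{thm}\label{thm:T}
Let $Q$ be an $((n,K))$ quantum code. For every matrix $M$ as above,
\begin{align}
\sum_{a,b}M[a,b]\,\Tr^2(e_{a,b}P)&=T(MH),\label{eq:T1}\\
\sum_{a,b}M[a,b]\,\Tr(e_{a,b}Pe_{a,b}P)&=T\big((MH)^{\top}\big).\label{eq:T2}
\end{align}
\end{thm}

\begin{proof}
Let $e=e_{a,b}$. In each of $\Tr(eP)\Tr(eP)$ and $\Tr(ePeP)$, replace the first
$e$ by the first sum in \eqref{eq:e} and the second $e$ by the second sum.
Since $\theta\bar\theta=1$, the substitution $v=u+c$ gives
\begin{alignat*}{2}
\Tr^2(eP)&=\sum_{u,v}(-1)^{b\cdot(u+v)}\,p_{u,\,u+a}\;p_{v+a,\,v}
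&&=\sum_c(-1)^{b\cdot c}\,G(a,c),\\
\Tr(ePeP)&=\sum_{u,v}(-1)^{b\cdot(u+v)}\,p_{u,\,v}\;p_{v+a,\,u+a}
&&=\sum_c(-1)^{b\cdot c}\,G(c,a).
\end{alignat*}
Multiply by $M[a,b]$ and sum over $a$ and $b$. By the distributive law,
\[
\sum_b(-1)^{b\cdot c}M[a,b]
=\prod_{r=0}^{n-1}\big(m_{a_r,0}+(-1)^{c_r}m_{a_r,1}\big)=(MH)[a,c].
\]
So the first line yields \eqref{eq:T1}. The second yields \eqref{eq:T2},
because $(MH)[a,c]=(MH)^{\top}[c,a]$.
\end{proof}

The main theorem of \cite{HYY2019} can now be read off.

\begin{thm}[quaternary MacWilliams identities]\label{thm:main}
Every $((n,K))$ quantum code satisfies
\begin{align}
C(X,Y,Z,W)&=\frac1K\,C^{\bot}\Big(Z+W,\;Z-W,\;\frac{X+Y}2,\;\frac{X-Y}2\Big),
\label{eq:C}\\
D(X,Y,Z,W)&=\frac1K\,D^{\bot}\Big(\frac{X-Y-Z+W}2,\;\frac{-X+Y-Z+W}2,\;
\frac{-X-Y+Z+W}2,\;\frac{X+Y+Z+W}2\Big).\label{eq:D}
\end{align}
\end{thm}

\begin{proof}
For $M=\mat{X\\Y}\mat{Z&W}$, the left sides of \eqref{eq:T1} and \eqref{eq:T2}
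are $K^2C$ and $KC^{\bot}$ by definition. Hence
\[
K^2C(X,Y,Z,W)=T\left(\mat{X\\Y}\mat{Z+W&Z-W}\right),\qquad
KC^{\bot}(X',Y',Z',W')=T\left(\mat{Z'+W'\\Z'-W'}\mat{X'&Y'}\right).
\]
For $M=\mat{W&Z\\X&Y}$, they are $K^2D$ and $KD^{\bot}$. Hence
\[
K^2D(X,Y,Z,W)=T\left(\mat{W+Z&W-Z\\X+Y&X-Y}\right),\qquad
KD^{\bot}(X',Y',Z',W')=T\left(\mat{W'+Z'&X'+Y'\\W'-Z'&X'-Y'}\right).
\]
In each display the two matrices coincide when $(X',Y',Z',W')$ is the argument
on the right side of \eqref{eq:C} or \eqref{eq:D}, respectively.
\end{proof}

\begin{rem}
We compare this with the two closest proofs. The Fourier proof
\cite{Lai2026} has three ingredients:
\begin{enumerate}
\item the set $E$ is a trace-orthogonal basis of the matrix algebra, whence
$P=2^{-n}\sum_{f\in E}\Tr(fP)f$;
\item for $e,f\in E$ one has $efe=\pm f$, with the sign given by the
symplectic form;
\item the weighted sum of these signs over $e\in E$ is a product of $n$ sums of
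four terms.
\end{enumerate}
The proof of Theorem \ref{thm:T} keeps only the analogue of 3), with sums of
two terms. The substitution $v=u+c$ takes the place of both 1) and 2). Each
proof ends with a linear change of the four variables. The Fourier proof is
itself short, so the saving is in the facts required more than in the number of
lines.

In the proof of \cite{HYY2019}, the nonzero values of the one-qubit factors for
$D$ are $W\pm Z$ and $X\pm Y$, which are the entries of our matrix $MH$. There
the substitution in \eqref{eq:D} is given in advance and verified index by
index. Here the symmetry $a\leftrightarrow c$ replaces that verification, and
the substitution is found by equating two matrices.
\end{rem}

\begin{rem}
Theorem \ref{thm:T} does not depend on ingredient 1) even implicitly, for it
persists when the errors fail to span the matrix algebra. Let $R$ be a finite
abelian group, $S$ any nonempty set of characters of $R$, and $P$ any complex
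matrix indexed by $R^n$. For $a,u\in R^n$ and $b\in S^n$, put
$b(u)=\prod_rb_r(u_r)$ and $e_{a,b}|u\rangle=b(u)|u+a\rangle$. Index $M$ by
$R\times S$, let $H=(\overline{\chi(\gamma)})_{\chi\in S,\gamma\in R}$, and
define $G$ and $T$ by the same formulas over $R^n$. Then \eqref{eq:T1} and
\eqref{eq:T2} hold for the traces $\Tr(eP)\Tr(e^{\dagger}P)$ and
$\Tr(ePe^{\dagger}P)$. The only change in the proof is that the sign
$(-1)^{b\cdot(u+v)}$ becomes $b(u)\overline{b(v)}=\overline{b(c)}$.
\end{rem}

We close with a family of codes, not necessarily additive, for which $T$ is a
familiar polynomial.

\begin{example}
Let $L\subseteq\F_2^n$ be any set of $K\geqslant1$ words, and let $Q$ be spanned
by the states $|u\rangle$ with $u\in L$. The distance enumerator of $L$ is
\[
\Delta(X,Y)=\frac1K\sum_{u,v\in L}X^{n-d(u,v)}Y^{d(u,v)},
\]
where $d$ is the Hamming distance. The projection $P$ is diagonal, so
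$G(a,c)=0$ for $a\neq0$, while $G(0,c)$ counts the pairs $u,v\in L$ with
$v=u+c$. Thus $T(M)=K\Delta(m_{0,0},m_{0,1})$, and Theorem \ref{thm:T} gives
\begin{align*}
C&=\frac1K\,X^n\Delta(Z+W,Z-W),& C^{\bot}&=(Z+W)^n\Delta(X,Y),\\
D&=\frac1K\,\Delta(W+Z,W-Z),& D^{\bot}&=\Delta(W+Z,X+Y).
\end{align*}
Both identities of Theorem \ref{thm:main} can be seen directly from these
formulas.
\end{example}

\end{document}
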